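# A Short Proof of Asymptotic Normality for the Weighted Nadaraya-Watson Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cai (2001) on the rate of consistency and the asymptotic normality of the weighted Nadaraya-Watson regression estimator for α-mixing time series. The proof rests on one covariance bound. It uses no blocking, no truncation, no inequality for higher moments of sums, and no expansion of the Lagrange multiplier. We keep Cai's smoothness, kernel, moment and mixing-rate conditions and drop the two extra conditions imposed for normality, so the bandwidth need only satisfy $h\to0$ and $nh\to\infty$. Cai's condition on pairs of observations is replaced by the local moment bound that it was meant to supply; an example shows that the theorem is false with that condition as printed. The same proof covers boundary points when the limiting weights exist and are bounded, as they are for kernels that are Lipschitz on their support.

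**Key words and phrases:** α-mixing; boundary behavior; characteristic function; empirical likelihood; Nadaraya-Watson estimator.

**AMS subject classification.** Primary 62G08, 62M10; secondary 62G20, 60F05.

## 1 Introduction

Kernel smoothing is a standard way to estimate a regression function from a time series. The Nadaraya-Watson estimator is an average with nonnegative weights, but its bias depends on the design density and is of larger order near a boundary. Local linear fitting removes these defects at the cost of negative weights. The weighted Nadaraya-Watson estimator of Hall and Presnell (1999) and Hall, Wolff and Yao (1999) uses empirical likelihood to obtain both advantages. It has been applied to conditional quantiles (Cai, 2002), expected shortfall (Kato, 2012) and conformal prediction (Lee, Xu and Xie, 2024).

The limit theorem for regression with α-mixing data is Theorem 1 of Cai (2001). Its proof has two laborious parts. First, the Lagrange multiplier is expanded with the help of a bound of Chen and Hall (1993). Second, normality is obtained from large and small blocks, as in Masry and Fan (1997), using the lemma of Volkonskii and Rozanov (1959) and a moment inequality of Shao and Yu (1996). The second part requires two additional conditions that tie the bandwidth to the moments and the mixing rate. Blocking is still in use for such problems; see Schafgans and Zinde-Walsh (2026).

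For unweighted estimators, blocks can be avoided by the Lindeberg method of Rio (1995). See Coulon-Prieur and Doukhan (2000) and El Machkouri (2011) for density estimation, and El Machkouri, Fan and Reding (2020) for regression. The work closest to ours is Bardet, Doukhan, Lang and Ragache (2008). Their Lemma 3 reduces normality to a sum of covariances of complex exponentials, and they apply it to density estimation with Lipschitz kernels under weak dependence. A similar comparison of characteristic functions appears in Newman (1980). The telescoping argument used below belongs to this line of work, and we claim no novelty for it.

The aim of this article is to reduce both parts of Cai's proof to the covariance estimate that is needed for the variance in any case. This estimate depends only on the moduli of the variables, so it survives multiplication by a complex exponential of the past. Normality then follows directly, even for unbounded responses. In contrast with the Lindeberg argument in El Machkouri (2011), there is no Gaussian comparison sequence and no separate treatment of first- and second-order terms. For the multiplier we need only consistency, which follows from a change of sign. The variance bound and the Cauchy-Schwarz inequality then remove its effect.

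We recall the one fact about mixing that is used. Let $\mathcal F_s^t$ be the σ-algebra generated by the observations with indices from $s$ to $t$, and put

$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$

Write $\mathrm{Cov}(\xi,\xi')=E\xi\xi'-E\xi\,E\xi'$, also for complex variables. If $\xi$ is $\mathcal F_{-\infty}^s$-measurable, $\xi'$ is $\mathcal F_{s+k}^\infty$-measurable and both lie in $L^\delta$ with $\delta>2$, then Davydov's inequality states that

$$|\mathrm{Cov}(\xi,\xi')|\le 32\,\alpha(k)^{1-2/\delta}\,\|\xi\|_\delta\,\|\xi'\|_\delta. \tag{1.1}$$

This is Corollary A.2 of Hall and Heyde (1980), which has the constant 8, applied to real and imaginary parts.

Section 2 defines the estimator. Section 3 states the conditions and results and explains the correction to Cai's hypotheses. The proofs are in the Appendix.

## 2 Weighted Nadaraya-Watson Estimation

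Let $\{(X_t,Y_t)\}$ be a strictly stationary sequence in $\mathbb R^2$, and let $\phi$ be a measurable function with $E|\phi(Y_t)|<\infty$. We estimate $m(z)=E\{\phi(Y_t)\mid X_t=z\}$ from $n$ observations. Given a kernel $K$ and a bandwidth $h=h_n$, put

$$U_t=(z-X_t)/h,\qquad Z_t=U_tK(U_t).$$

The weights $w_1,\dots,w_n$ maximize $\prod_t w_t$ under the constraints

$$w_t\ge0,\qquad \sum_{t=1}^n w_t=1,\qquad \sum_{t=1}^n w_tZ_t=0, \tag{2.1}$$

and the estimator is

$$\widehat m(z)=\frac{\sum_{t=1}^n w_tK(U_t)\,\phi(Y_t)}{\sum_{t=1}^n w_tK(U_t)}.$$

It may be given any value when the maximizer is not unique or does not exist, or when the denominator vanishes.

The weights have the usual empirical likelihood form (Owen, 1988). To see this, define

$$W_\lambda(u)=\frac{K(u)}{1-\lambda uK(u)},$$

and suppose that a number $\widehat\lambda$ satisfies

$$1-\widehat\lambda Z_t>0\ \text{ for all } t\le n,\qquad \sum_{t=1}^n U_tW_{\widehat\lambda}(U_t)=0. \tag{2.2}$$

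Set $w_t=n^{-1}(1-\widehat\lambda Z_t)^{-1}$. Then $\sum w_tZ_t=0$, so $\sum w_t=\sum w_t(1-\widehat\lambda Z_t)=1$. If $(v_t)$ also satisfies (2.1), the ratios $v_t/w_t$ have arithmetic mean $\sum v_t(1-\widehat\lambda Z_t)=1$. Their product is therefore less than one unless $v=w$. Thus $w$ is the unique maximizer, and

$$\widehat m(z)=\frac{\sum_{t=1}^n W_{\widehat\lambda}(U_t)\,\phi(Y_t)}{\sum_{t=1}^n W_{\widehat\lambda}(U_t)}. \tag{2.3}$$

## 3 Asymptotic Theory

Let $g$ be the density of $X_t$, and write $\sigma^2(z)=\mathrm{Var}\{\phi(Y_t)\mid X_t=z\}$, $\mu_2=\int u^2K(u)\,du$ and $\nu_0=\int K^2(u)\,du$. (Cai's definition of $\sigma^2$ has $Y_t$ where $\phi(Y_t)$ is meant.) The conditions concern a fixed point $x$ and are numbered as in Cai (2001).

- **B1.** The functions $g$ and $\sigma^2$ are continuous at $x$, $g(x)>0$, and $m$ is twice continuously differentiable near $x$.
- **B2.** $K$ is a bounded symmetric probability density with support $[-1,1]$.
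- **B3′.** There is a constant $M$ such that, for all sufficiently small $r>0$,
$$\sup_{t\ge2}E\big[(1+|\phi(Y_1)|)(1+|\phi(Y_t)|)\,I\{|X_1-x|\le r,\ |X_t-x|\le r\}\big]\le Mr^2.$$
- **B4.** For some $\delta>2$, $E(|\phi(Y_t)|^\delta\mid X_t=u)$ is bounded for $u$ near $x$.
- **B5.** With $\gamma=1-2/\delta$, we have $\sum_k k^a\alpha(k)^\gamma<\infty$ for some $a>\gamma$.

Only B3′ differs from the original; it is discussed after the theorems.

**Theorem 1.** *Assume B1, B2, B3′, B4 and B5, and let $h\to0$ and $nh\to\infty$. Then $\widehat m(x)$ is well defined with probability tending to one,*

$$\widehat m(x)-m(x)=\tfrac12h^2\mu_2m''(x)+o_p(h^2)+O_p\big((nh)^{-1/2}\big), \tag{3.1}$$

*and*

$$\sqrt{nh}\,\Big[\widehat m(x)-m(x)-\tfrac12h^2\mu_2m''(x)+o_p(h^2)\Big]\xrightarrow{D}N\big(0,\ \nu_0\sigma^2(x)/g(x)\big). \tag{3.2}$$

These are the two conclusions of Cai's Theorem 1. For (3.2), Cai also assumes the following conditions, which Theorem 1 does not need.

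- **B6.** Some integers $s_n\to\infty$ satisfy $s_n=o(\sqrt{nh})$ and $\sqrt{n/h}\,\alpha(s_n)\to0$.
- **B7.** (i) B4 holds with an exponent $\delta^*>\delta$, and $\alpha(k)=O(k^{-\theta^*})$ for some $\theta^*\ge\delta\delta^*/\{2(\delta^*-\delta)\}$. (ii) $n^{1/2-\delta/4}h^{\delta/\delta^*-1/2-\delta/4}$ is bounded.

We turn to the boundary. Let $g$ have support $[0,1]$, and consider the point $ch$ with $0<c<1$. Put $L_c(\lambda)=\int_{-1}^c uW_\lambda(u)\,du$. Cai's boundary theorem presupposes a root of $L_c$. We make this explicit by requiring a number $\lambda_c$ with

$$L_c(\lambda_c)=0,\qquad \inf_{-1\le u\le c}\{1-\lambda_cuK(u)\}>0. \tag{3.3}$$

Such a number exists if $K$ satisfies B2 and is Lipschitz on $[-1,1]$, as the uniform and Epanechnikov kernels do. Indeed, let $Q>0$ be the maximum of $uK(u)$ on $[-1,c]$, attained at $u^*$. Then $L_c$ is continuous on $[0,1/Q)$ and $L_c(0)\le0$. Since $Q-uK(u)=O(|u-u^*|)$, monotone convergence gives $L_c(\lambda)\to\infty$ as $\lambda\uparrow1/Q$.

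Define

$$\beta_0(c)=\int_{-1}^c u^2W_{\lambda_c}(u)\,du,\qquad \beta_j(c)=\int_{-1}^c W_{\lambda_c}^j(u)\,du\quad(j=1,2).$$

**Theorem 2.** *Let $g$ have support $[0,1]$. Assume (3.3) and the conditions of Theorem 1 at $x=0$, with neighborhoods, limits and derivatives taken from the right. Then $\widehat m(ch)$ is well defined with probability tending to one, and*

$$\sqrt{nh}\,\Big[\widehat m(ch)-m(ch)-\frac{h^2\beta_0(c)\,m''(0)}{2\beta_1(c)}+o_p(h^2)\Big]\xrightarrow{D}N\Big(0,\ \frac{\beta_2(c)\,\sigma^2(0)}{\beta_1^2(c)\,g(0)}\Big).$$

It remains to explain B3′. Cai's Condition **B3** asks that the conditional density of $(Y_1,Y_t)$ given $(X_1,X_t)$ be bounded uniformly in $t\ge2$. Its only role in Cai's proof is to give a bound of order $h^2$ for the covariance of two unnormalized kernel summands. Condition B3′ is the moment bound behind that step. It holds under either of two customary assumptions, each taken uniformly in $t\ge2$:

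- The density of $(X_1,X_t)$ and $E\{\phi^2(Y_1)+\phi^2(Y_t)\mid X_1,X_t\}$ are bounded near $(x,x)$.
- The conditional density of $(X_1,X_t)$ given $(Y_1,Y_t)$ is bounded, and $E\phi^2(Y_1)<\infty$.

To check this, condition on $(X_1,X_t)$ in the first case and on $(Y_1,Y_t)$ in the second. The printed B3, by contrast, does not prevent the $X_t$ from visiting a neighborhood of $x$ in clusters, and some correction is unavoidable.

**Proposition 1.** *There are a process, a kernel and a bandwidth sequence with $h\to0$ and $nh\to\infty$ that satisfy B1–B7, with B3 as printed, and for which both (3.1) and (3.2) fail.*

If B7(i) is retained, a bound on the design alone is enough.

**Proposition 2.** *Theorems 1 and 2 remain true if B3′ is replaced by B7(i) together with the assumption that $(X_1,X_t)$ has a density bounded near $(x,x)$, uniformly in $t\ge2$.*

In particular, (3.1) and (3.2) hold under Cai's full list B1–B7 once the roles of $X$ and $Y$ in B3 are exchanged.

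## Appendix: Proofs

We prove the two theorems together. For Theorem 1, take $z=x$, $c=1$ and $\lambda_c=0$. Then (3.3) holds by symmetry, and $(\beta_0,\beta_1,\beta_2)=(\mu_2,1,\nu_0)$. For Theorem 2, take $x=0$ and $z=ch$. Throughout, $n$ is sufficiently large, and $C$ denotes constants that do not depend on $n$ or on time indices.

Let

$$\varepsilon_t=\phi(Y_t)-m(X_t),\qquad I_t=I\{-1\le U_t\le c\},\qquad V_t=(1+|\varepsilon_t|)I_t.$$

In both cases, almost surely, $K(U_t)=0$ when $I_t=0$, and $|X_t-x|\le2h$ when $I_t=1$. Since $g$ and $m$ are bounded near $x$, B4 and B3′ give

$$EV_t^p\le Ch\quad(1\le p\le\delta),\qquad EV_sV_t\le Ch^2\quad(s\ne t). \tag{A.1}$$

For a bounded measurable real function $f$ on $[-1,c]$, extended by zero, put

$$A_n(f)=\frac1{nh}\sum_{t=1}^n f(U_t),\qquad S_n(f)=\frac1{\sqrt{nh}}\sum_{t=1}^n f(U_t)\,\varepsilon_t.$$

We write $u^jf$ for the function $u\mapsto u^jf(u)$.

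**Lemma 1.** *There are numbers $\rho_n(k)$ with $\sum_{k\ge1}\rho_n(k)=o(h)$ and the following property. If $s<t$, and $\xi$ and $\xi'$ are complex variables, measurable with respect to $\mathcal F_{-\infty}^s$ and $\mathcal F_t^\infty$ respectively, with $|\xi|\le V_s$ and $|\xi'|\le V_t$, then*

$$|\mathrm{Cov}(\xi,\xi')|\le\rho_n(t-s).$$

**Proof.** By (A.1), the covariance is at most $EV_sV_t+EV_s\,EV_t\le Ch^2$ in modulus. By (1.1) and (A.1), it is also at most $Ch^{1-\gamma}\alpha(t-s)^\gamma$. Take $\rho_n(k)=C\min\{h^2,\ h^{1-\gamma}\alpha(k)^\gamma\}$ and $d=h^{-\gamma/a}$. For $k>d$ we have $h^{-\gamma}<k^a$, so

$$\frac1h\sum_{k\ge1}\rho_n(k)\le C\,dh+C\sum_{k>d}k^a\alpha(k)^\gamma.$$

The first term tends to zero because $a>\gamma$. The second tends to zero by B5, because $d\to\infty$. □

**Lemma 2.** *For every $f$ as above:*

*(a) $A_n(f)\to g(x)\int f$ in probability;*

*(b) $ES_n(f)^2\le C\sup|f|^2$ for $n\ge n_0$, where $C$ and $n_0$ do not depend on $f$;*

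*(c) $S_n(f)\xrightarrow{D}N(0,\tau^2)$, where $\tau^2=\sigma^2(x)g(x)\int f^2$.*

**Proof.** By scaling, assume $|f|\le1$. Let $\xi_t$ be either $f(U_t)$ or $f(U_t)\varepsilon_t$. Then $|\xi_t|\le V_t$, and Lemma 1 gives

$$\mathrm{Var}\Big(\sum_{t=1}^n\xi_t\Big)\le nEV_1^2+2n\sum_{k\ge1}\rho_n(k)\le Cnh.$$

Also $EA_n(f)=\int f(u)g(z-hu)\,du\to g(x)\int f$ and $ES_n(f)=0$. Since $nh\to\infty$, this proves (a) and (b).

For (c), fix a real $\theta$ and put

$$\zeta_t=\frac{\theta f(U_t)\varepsilon_t}{\sqrt{nh}},\qquad D_t=e^{i\zeta_t}-1,\qquad \Pi_t=e^{i(\zeta_1+\cdots+\zeta_t)},\qquad \psi=Ee^{i\zeta_1},$$

with $\Pi_0=1$. Using the identity $\Pi_s-\Pi_{s-1}=\Pi_{s-1}D_s$, first for $s=t$ and then for all $s<t$, we obtain

$$E\Pi_t-\psi\,E\Pi_{t-1}=\mathrm{Cov}(\Pi_{t-1},D_t)=\sum_{s=1}^{t-1}\mathrm{Cov}(\Pi_{s-1}D_s,\ D_t). \tag{A.2}$$

The variable $\Pi_{s-1}D_s$ is $\mathcal F_{-\infty}^s$-measurable, and $|\Pi_{s-1}D_s|=|D_s|\le|\theta|(nh)^{-1/2}V_s$. By Lemma 1, the term with index $s$ is at most $\theta^2(nh)^{-1}\rho_n(t-s)$ in modulus. Multiply (A.2) by $\psi^{n-t}$ and sum over $1\le t\le n$. The left side telescopes and $|\psi|\le1$, so

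$$\big|Ee^{i\theta S_n(f)}-\psi^n\big|\le\frac{\theta^2}{h}\sum_{k\ge1}\rho_n(k)\to0. \tag{A.3}$$

The factor $\psi$ involves a single observation. We have $E\zeta_1=0$ and, with $p=\min(\delta,3)$,

$$nE\zeta_1^2=\theta^2\!\int f^2(u)\,\sigma^2(z-hu)\,g(z-hu)\,du\to\theta^2\tau^2,\qquad nE|\zeta_1|^p\le C|\theta|^p(nh)^{1-p/2}\to0.$$

Since $|e^{iy}-1-iy+y^2/2|\le|y|^p$ for real $y$, it follows that $\psi=1-\theta^2\tau^2/(2n)+o(1/n)$. Hence $\psi^n\to e^{-\theta^2\tau^2/2}$, and (A.3) proves (c). □

**Lemma 3.** *There is a random sequence $\widehat\lambda$ that satisfies (2.2) with probability tending to one and for which*

$$A_n(u^jW_{\widehat\lambda})=A_n(u^jW_{\lambda_c})+o_p(1)\quad(j=0,2),\qquad S_n(W_{\widehat\lambda})=S_n(W_{\lambda_c})+o_p(1).$$

**Proof.** By (3.3), there is an interval $\Lambda=[\lambda_c-\eta_0,\lambda_c+\eta_0]$, with $\eta_0>0$, such that $1-\lambda uK(u)$ exceeds a positive constant for $(\lambda,u)\in\Lambda\times[-1,c]$. On this set $\partial W_\lambda/\partial\lambda=uW_\lambda^2$ is bounded. In particular $L_c'(\lambda)=\int_{-1}^c u^2W_\lambda^2\,du>0$. Likewise, $\lambda\mapsto A_n(uW_\lambda)$ is continuous and strictly increasing on $\Lambda$, unless every $Z_t$ is zero. Let $\widehat\lambda$ be its zero in $\Lambda$ if there is exactly one, and let $\widehat\lambda=\lambda_c$ otherwise.

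For $0<\eta\le\eta_0$ we have $L_c(\lambda_c-\eta)<0<L_c(\lambda_c+\eta)$. By Lemma 2(a), with probability tending to one, $A_n(uW_\lambda)$ has these same signs at $\lambda_c-\eta$ and $\lambda_c+\eta$. On that event (2.2) holds and $|\widehat\lambda-\lambda_c|<\eta$. Thus $\widehat\lambda\to\lambda_c$ in probability. This is the usual argument for a monotone estimating equation (van der Vaart, 1998, Lemma 5.10).

The first assertion now follows from

$$|A_n(u^jW_{\widehat\lambda})-A_n(u^jW_{\lambda_c})|\le C|\widehat\lambda-\lambda_c|\,A_n(1)=o_p(1).$$

For the second, the Cauchy-Schwarz inequality gives

$$|S_n(W_{\widehat\lambda})-S_n(W_{\lambda_c})|^2=\Big|\int_{\lambda_c}^{\widehat\lambda}S_n(uW_\lambda^2)\,d\lambda\Big|^2\le|\widehat\lambda-\lambda_c|\int_\Lambda S_n(uW_\lambda^2)^2\,d\lambda.$$

By Lemma 2(b), the last integral has bounded expectation. The right side is therefore $o_p(1)$. □

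**Proof of Theorems 1 and 2.** Lemmas 2 and 3 give

$$A_n(W_{\widehat\lambda})\xrightarrow{P}g(x)\beta_1>0,\qquad A_n(u^2W_{\widehat\lambda})\xrightarrow{P}g(x)\beta_0,\qquad S_n(W_{\widehat\lambda})\xrightarrow{D}N\big(0,\sigma^2(x)g(x)\beta_2\big). \tag{A.4}$$

Hence, with probability tending to one, the estimator is well defined and is given by (2.3). When $I_t=1$, Taylor's formula yields

$$\phi(Y_t)-m(z)=\varepsilon_t-hU_tm'(z)+\tfrac12h^2U_t^2\{m''(x)+o(1)\},$$

where the $o(1)$ is bounded by a nonrandom null sequence that does not depend on $t$. Insert this in (2.3). The linear term vanishes by (2.2). Since $U_t^2W_{\widehat\lambda}(U_t)\ge0$, we obtain

$$\widehat m(z)-m(z)=\frac{h^2}2\{m''(x)+o(1)\}\,\frac{A_n(u^2W_{\widehat\lambda})}{A_n(W_{\widehat\lambda})}+\frac1{\sqrt{nh}}\,\frac{S_n(W_{\widehat\lambda})}{A_n(W_{\widehat\lambda})}.$$

By (A.4), the first term is $h^2\beta_0m''(x)/(2\beta_1)+o_p(h^2)$. The last ratio converges in distribution to $N\big(0,\beta_2\sigma^2(x)/\{\beta_1^2g(x)\}\big)$, and in particular is $O_p(1)$. This proves both theorems. □

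The two remaining proofs concern only the form of Condition B3.

**Proof of Proposition 1.** Put $q_k=2^{-k}/(k\log2)$ for $k\ge1$; these numbers sum to one. Take mutually independent i.i.d. sequences as follows: $\omega_t$ is uniform on $[0,1]$, $N_t^*$ has law $(q_k)$, $G_t^*$ and $e_t$ are standard normal, and $H_t$ is uniform on $[-2,-1]\cup[1,2]$. Define a Markov chain by

$$(N_t,G_t)=\begin{cases}(N_t^*,G_t^*)&\text{if }\omega_t\le1/N_{t-1}\quad\text{(a renewal)},\\ (N_{t-1},G_{t-1})&\text{otherwise.}\end{cases}$$

Consider the law under which $P(N_t=k)=2^{-k}$ and $G_t$ is an independent standard normal variable. Under it a renewal has probability $\log 2$, and it is invariant because $2^{-k}(1-1/k)+q_k\log2=2^{-k}$. Take the corresponding stationary chain and set

$$X_t=2^{-N_t}H_t,\qquad Y_t=G_t+e_t.$$

Let $\phi(y)=y$, $x=0$, $h=n^{-1/5}$, and let $K$ be the uniform kernel.

We first verify the conditions. The variable $X_t$ is uniform on $[-1,1]$, and $Y_t$ is $N(0,2)$ and independent of $X_t$. So $m=0$, B1 and B2 hold, and B4 holds for every exponent. The independent noise $(e_1,e_t)$ bounds the conditional density in B3 by $1/(2\pi)$.

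To bound $\alpha(t)$, start a second chain at time 0 from an independent stationary state, and drive it by the same variables from time 1 on. The resulting copy of the future observations is independent of $\mathcal F_{-\infty}^0$. Thus $\alpha(t)$ is at most the probability that the chains have not merged by time $t$. They have merged if both initial values of $N$ and all of $N_1^*,\dots,N_t^*$ are at most $\sqrt t$, and $\omega_s\le t^{-1/2}$ for some $1\le s\le t$. Hence

$$\alpha(t)\le Ct\,2^{-\sqrt t}+e^{-\sqrt t}.$$

Conditions B5–B7 follow with $\delta=4$, $a=1$, $s_n=\lceil n^{1/5}\rceil$, $\delta^*=8$ and $\theta^*=4$.

We now examine the estimator. The number of observations in each of $(-h,0)$ and $(0,h)$ has mean $nh/2$ and variance $O(n)$, since $\sum\alpha(t)<\infty$. So both intervals are occupied with probability tending to one. On that event (2.1) has a strictly positive solution, and the maximizer is unique and positive. Then $\widehat m(0)=\sum p_tY_t$, where the $p_t$ depend only on $X_1,\dots,X_n$, sum to one, and vanish when $|X_t|>h$.

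The renewals divide $\{1,\dots,n\}$ into runs. Let $R$ be the number of runs that contain an index with $|X_t|\le h$. On such a run $N_t\ge\kappa=\log_2(1/h)$. A run with $N_t=k$ starts at a given time $t\ge2$ with probability $2^{-k}/k$, so

$$ER\le1+n\sum_{k\ge\kappa}2^{-k}/k\le1+2nh/\kappa=o(nh).$$

Given the $X_t$ and the renewal times, $\sum p_tY_t$ is centered normal. By the Cauchy-Schwarz inequality, its variance is at least

$$\sum_{\text{runs}}\Big(\sum_{t\in\text{run}}p_t\Big)^2\ge\frac1R.$$

Consequently, for every $b>0$,

$$P\big(\sqrt{nh}\,|\widehat m(0)|\le b\big)\le b\,E\sqrt{R/(nh)}+o(1)\to0.$$

Since $h^2=(nh)^{-1/2}$ and $m=0$, this contradicts both (3.1) and (3.2). □

**Proof of Proposition 2.** Condition B3′ was used only to prove Lemma 1, so it suffices to prove that lemma again. Let $\gamma^*=1-2/\delta^*$. By B7(i), $\|V_t\|_{\delta^*}^2\le Ch^{1-\gamma^*}$. The density bound and Hölder's inequality give, for $s\neq t$,

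$$EV_sV_t\le\|V_t\|_{\delta^*}^2\,P(I_sI_t=1)^{\gamma^*}\le Ch^{1+\gamma^*}.$$

Using also $EV_s\,EV_t\le Ch^2$ and (1.1) with exponent $\delta^*$, we may take

$$\rho_n(k)/h=C\min\{h,\ \alpha(k)/h\}^{\gamma^*}.$$

This tends to zero for each $k$, and it is at most

$$C\alpha(k)^{\gamma^*/2}\le C\big\{k^a\alpha(k)^\gamma+k^{-a}\alpha(k)^{\gamma^*-\gamma}\big\}.$$

The first term on the right is summable by B5. The second is $O(k^{-1-a})$, because B7(i) gives $\theta^*(\gamma^*-\gamma)\ge1$. Dominated convergence yields $\sum_k\rho_n(k)=o(h)$. □
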